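# Superpolynomial Error Bounds for Approximation by Normalized Ridge Functions and Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximation of the Sobolev class $W_p^r(L)$ on $[-1,1]^d$, $d\ge2$, by $n$ normalized ridge functions, that is, by a mixture of $n$ constant experts with gating function $\sigma$. Zeevi, Meir and Maiorov proved the bound $cn^{-r/d}$ and conjectured that its order is optimal. We prove the bound $C\exp(-cn^{1/(d-1)})$, for every $1\le p<\infty$, for a generic family of gates satisfying their assumptions. The family contains arbitrarily small smooth perturbations of the softmax gate $e^t$, though not $e^t$ itself. Without normalization, no choice of ridge functions does better than $n^{-r/(d-1)}$. A lower bound valid for all gates shows that the exponent has the correct order when $d=2$, and that no superpolynomial rate is possible when $p=\infty$.

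**Keywords**

Mixture of Experts, Approximation Error, Ridge Functions, Riesz Products.

## I. Introduction

A mixture of experts [4] combines simple predictors using weights that depend on the input, are positive, and sum to one. Suppose that the experts are constants and that the weights come from a single layer of ridge units. The output is then

$$q(\mathbf x)=\frac{\sum_{k=1}^n c_k\,\sigma(\mathbf a_k^T\mathbf x+b_k)}{\sum_{k=1}^n \sigma(\mathbf a_k^T\mathbf x+b_k)}. \tag{1}$$

The numerator is a neural network with one hidden layer. We ask how much approximation power the denominator can add.

Zeevi, Meir and Maiorov [18, Theorem 1], building on Mhaskar [11], showed that the functions (1) approximate $W_p^r(L)$ in $L_p$ with error $O(n^{-r/d})$ for a wide family of gates $\sigma$. Their coefficients satisfy $|c_k|\le 2Le^{3dn(1+o(1))}$. They conjectured that the rate is optimal, and they raised the questions of reducing the parameter bounds and of quantifying the benefit of linear experts. Later results for hierarchical mixtures [5] and polynomial experts [10] also give rates that are powers of $n$, and $n^{-r/d}$ is still the rate quoted in recent work [13].

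For networks without normalization, the best that any activation can achieve is known. Sums of $n$ arbitrary ridge functions approximate the Sobolev class with exact order $n^{-r/(d-1)}$. This was proved by Maiorov [7] for $p=2$; for all $1\le p\le\infty$ and the intervening history, see Geuchen *et al.* [2, Theorems 1.1 and 1.2]. Maiorov and Pinkus [9] attained this order with one specially constructed activation. Special activations give arbitrary accuracy at fixed size when composed in several layers [9], [17], but (1) contains no such composition.

Our main result is that, for suitable gates allowed in [18], the single division in (1) gives

$$\|f-q\|_p\le CL\exp\left(-cn^{1/(d-1)}\right),\qquad 1\le p<\infty .$$

Thus $O(\log^{d-1}(1/\varepsilon))$ experts suffice for accuracy $\varepsilon$. The bound of [18] calls for order $\varepsilon^{-d/r}$ experts, and every unnormalized network needs at least order $\varepsilon^{-(d-1)/r}$ units.

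The proof constructs a sum of very few ridge functions, with nearly parallel directions, that is accurate outside a thin union of slabs. On the slabs the error is large, but it is dominated by a sum of nonnegative ridge functions. Placing that sum in the denominator suppresses the error.

Two ingredients are borrowed. Repeated correction at rapidly increasing frequencies, leaving a Riesz product as the residual, is used by Kozma and Olevskii [6, Section 3.4] for trigonometric series in one variable. Activations whose translates imitate arbitrary profiles are used in [9], and that idea goes back to Birkhoff [1]. The new steps are to carry out the corrections for all frequencies with one small set of ridge directions, and to remove the residual by normalization.

Section II fixes the notation. Section III states the upper and lower bounds, and Section IV discusses what remains open. The proofs are in the Appendix.

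## II. Definitions, Notation and Problem Statement

Let $d\ge2$ and $r\ge1$ be integers and let $I^d=[-1,1]^d$. We write $\lambda$ for Lebesgue measure and $\|\cdot\|_p$ for the norm of $L_p(I^d,\lambda)$. The target class is

$$W_p^r(L)=\Big\{f:\ \sum_{|\alpha|\le r}\|D^\alpha f\|_p\le L\Big\}.$$

A *gate* is a continuous function $\sigma:\mathbb R\to(0,\infty)$. Let $\mathcal Q_n(\sigma)$ be the set of functions (1), with slopes $\mathbf a_k\in\mathbb R^d$, offsets $b_k\in\mathbb R$ and coefficients $c_k\in\mathbb R$. Let $\mathcal H_n(\sigma)\supset\mathcal Q_n(\sigma)$ be the class with linear experts, in which each $c_k$ is replaced by an affine function of $\mathbf x$. For either class $\mathcal M$, the quantity to be estimated is

$$\operatorname{dist}\{W_p^r,\mathcal M\}=\sup_{f\in W_p^r(L)}\ \inf_{q\in\mathcal M}\|f-q\|_p .$$

Call a gate *admissible* if it satisfies Assumption 2 of [18]. Apart from positivity and smoothness, that assumption concerns only the derivatives of $\sigma$ on one bounded interval, and it holds for $e^t$. In particular, every positive $C^\infty$ function equal to $e^t$ on $[-1,1]$ is admissible.

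Our upper bounds use only the following property, which places no restriction on the gate over any fixed bounded interval.

**Assumption 1:** For every compact interval $K$, every continuous $u:K\to(0,\infty)$ and every $\varepsilon>0$, there are $\gamma>0$ and $b\in\mathbb R$ such that

$$\max_{t\in K}|\gamma\,\sigma(t+b)-u(t)|<\varepsilon .$$

The letters $C,c$ denote positive constants that depend at most on $r,d,p$.

## III. Main Results

### A. Degree of Approximation Results

**Theorem 1:** Let the gate $\sigma$ satisfy Assumption 1 and let $1\le p<\infty$. Then for every $n\ge1$,

$$\operatorname{dist}\{W_p^r,\mathcal Q_n(\sigma)\}\le CL\exp\left(-\frac{n^{1/(d-1)}}{180\,dp}\right). \tag{2}$$

For any prescribed $\delta>0$, the bound is achieved with

$$\|\mathbf a_k\|_\infty\le\delta,\qquad |c_k|\le CL\exp\left(dn^{1/(d-1)}\right). \tag{3}$$

The slopes and coefficients can be fixed in advance, so that only the offsets depend on $f$ and $\sigma$.

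*Proof:* See Appendix I.

Gates satisfying the assumption are plentiful.

**Proposition 1:**

1. For all $A\ge1$, $s\in\mathbb N$ and $\varepsilon>0$, there is an admissible $C^\infty$ gate satisfying Assumption 1 such that $\sigma(t)=e^t$ for $t\ge-A$, and $|\sigma^{(j)}(t)-e^t|\le\varepsilon$ for all $t\in\mathbb R$ and $0\le j\le s$.
2. Let $X=\{h\in C^\infty(\mathbb R):h(t)=t\text{ on }[-1,1]\}$, with the topology of locally uniform convergence of all derivatives. For all $h$ in a dense $G_\delta$ subset of $X$, the admissible gate $e^h$ satisfies Assumption 1.
3. The real analytic gate $\sigma(t)=\exp\{\operatorname{Re}\zeta(3/4+it)\}$, where $\zeta$ is the Riemann zeta function, satisfies Assumption 1.

**Remark 1:** Theorem 1 and Proposition 1 disprove the optimality conjecture of [18, Remark 5], read as a statement about all the gates covered there. Since $\mathcal Q_n\subset\mathcal H_n$, the bound (2) also holds for linear experts.

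In the uniform norm the same gates give a smaller improvement. This part is a direct adaptation of [9], and we record it only to cover the whole range of $p$.

**Proposition 2:** Under Assumption 1, $\operatorname{dist}\{W_\infty^r,\mathcal Q_n(\sigma)\}\le CLn^{-r/(d-1)}$.

### B. Lower Bounds

The next theorem holds for every gate, with no restriction on the parameters.

**Theorem 2:** For each $n\ge1$ there is a function $f$, belonging to $W_p^r(L)$ for all $1\le p\le\infty$, such that for every gate $\sigma$ and every $q\in\mathcal H_n(\sigma)$,

$$\|f-q\|_p\ge cL\,n^{-3r-2/p}\,3^{-n/p},\qquad 1\le p\le\infty . \tag{4}$$

If $G(\mathbf x)=\sum_k\sigma(\mathbf a_k^T\mathbf x+b_k)$ is the denominator of $q$, then also

$$\|f-q\|_1\ge cL\,n^{-3r-2}\,\frac{\min_{I^d}G}{\max_{I^d}G}. \tag{5}$$

*Proof:* See Appendix II.

**Corollary 1:** Let $d=2$ and $1\le p<\infty$, and let $\sigma$ satisfy Assumption 1. As $\varepsilon\to0$, the least number of experts needed to approximate all of $W_p^r(L)$ within $\varepsilon$ has exact order $\log(L/\varepsilon)$. The order is the same for constant and linear experts, and no gate achieves a smaller order.

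*Proof:* Combine (2) and (4). □

**Remark 2:** Theorem 1 omits two features of the theorem in [18], namely the case $p=\infty$ and the bound on the offsets. Both omissions are necessary. By (4), the uniform error is at least $cLn^{-3r}$ for every gate. If slopes and offsets stay in a fixed bounded set, then $\min G/\max G$ is bounded below independently of $n$, and (5) excludes a superpolynomial rate in every $L_p$.

Some hypothesis on the gate beyond admissibility is also necessary for any gain by a power of $n$. The following bound uses the standard sign counting method (see Maiorov and Meir [8]), and we claim no novelty for it.

**Proposition 3:** For $\sigma(t)=e^t$ and $1\le p\le\infty$,
$$\operatorname{dist}\{W_p^r,\mathcal Q_n(\sigma)\}\ge cL\,(n\log(n+1))^{-r/d}.$$

## IV. Discussion

The results of [18] showed that normalized ridge units match the rate then known for ordinary neural networks. When the activation may be chosen and $p<\infty$, the two models are far apart. The best ordinary network has error of order $n^{-r/(d-1)}$, while the error of a normalized one decays faster than every power of $n$.

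This is a statement about approximation only. The information about $f$ is stored in the offsets, whose size and precision we do not control, so it gives no improvement in statistical estimation rates.

Two gaps remain. For $d\ge3$ and $p<\infty$, we have placed the optimal error between $ce^{-Cn}$ and $Ce^{-cn^{1/(d-1)}}$ (taking $L=1$), without determining the power of $n$ in the exponent. For $p=\infty$, we have placed it between $cn^{-3r}$ and $Cn^{-r/(d-1)}$.

## Appendix

## I. Proof of the Upper Bounds

### A. Preliminaries

Let $\mathcal C$ be the space of continuous $2\pi$-periodic functions $u:\mathbb R\to\mathbb C$. For $u\in\mathcal C$ put

$$[u]=\frac1{2\pi}\int_0^{2\pi}|u(t)|^{1/2}dt,\qquad \omega(u,h)=\sup_{|t-t'|\le h}|u(t)-u(t')|.$$

Then $[u+v]\le[u]+[v]$, and $[zu]=|z|^{1/2}[u]$ for $z\in\mathbb C$. Set $\theta=e^{-1/10}$. We use the numerical facts

$$[1+\cos]=\frac{2\sqrt2}{\pi}<\theta,\qquad \frac{\sqrt2}{1-\theta}<15 .$$

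For $g,h\in\mathcal C$, the mean of $g(t)h(Bt)$ tends to the product of the means as $|B|\to\infty$ through the integers. This is Fejér's lemma: it is immediate for trigonometric polynomials and follows in general by uniform approximation. Taking $g=|u|^{1/2}$ and $h=(1+\cos)^{1/2}$, we obtain, for each $u\in\mathcal C$,

$$[u(t)(1+\cos Bt)]\le\theta\,[u]\quad\text{for all integers $B$ with $|B|$ sufficiently large.} \tag{6}$$

We also need Jackson's theorem. By the extension theorem [14, Ch. VI] and multiplication by a cutoff supported in $(-\pi,\pi)^d$, each $f\in W_p^r(L)$ extends to a $2\pi$-periodic function of Sobolev norm at most $CL$. For every integer $m\ge1$, this extension is within $CLm^{-r}$, in $L_p$ of the torus, of a real trigonometric polynomial $T$ of degree at most $m$ in each variable [16, Ch. V]. In particular, the $L_1$ norm of $T$ on the torus is at most $CL$. Hence, for some $C_0=C_0(r,d,p)$,

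$$T(\mathbf x)=\sum_{\boldsymbol\xi\in\{-m,\dots,m\}^d}t_{\boldsymbol\xi}\,e^{i\boldsymbol\xi^T\mathbf x},\qquad |t_{\boldsymbol\xi}|\le C_0L,\qquad \|f-T\|_p\le C_0Lm^{-r}. \tag{7}$$

### B. Proof of the Main Theorem

We state two lemmas, deduce the theorem from them, and prove them in the next subsection. The first approximates any finite set of characters using a number of directions that does not depend on the set.

**Lemma 1:** Let $\Xi\subset\mathbb Z^d$ be finite, let $R\ge1$ be an integer, and put $N=(2R)^{d-1}$. There are vectors $\mathbf w_k,\mathbf w_k'\in\{1\}\times[-1,1]^{d-1}$, $1\le k\le N$, with the following property. For every $\boldsymbol\xi\in\Xi$ there are $u_{\boldsymbol\xi,k},v_{\boldsymbol\xi,k}\in\mathcal C$, with $v_{\boldsymbol\xi,k}\ge0$, such that

$$\Big|e^{i\boldsymbol\xi^T\mathbf x}-\sum_{k=1}^Nu_{\boldsymbol\xi,k}(\mathbf w_k^T\mathbf x)\Big|\le\sum_{k=1}^Nv_{\boldsymbol\xi,k}(\mathbf w_k'^{\,T}\mathbf x),\qquad \mathbf x\in I^d, \tag{8}$$

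and

$$\sum_k[v_{\boldsymbol\xi,k}]\le15^{d-1}\theta^R,\qquad \sum_k[u_{\boldsymbol\xi,k}]\le15^{d-1},\qquad \sup|u_{\boldsymbol\xi,k}|\le2^{(d-1)R}. \tag{9}$$

The second lemma identifies a family of quotients that $\mathcal Q_n(\sigma)$ can reproduce.

**Lemma 2:** Let $\sigma$ satisfy Assumption 1, and let $\delta,H>0$ and $n\ge3N$. For $1\le k\le N$, let $\mathbf w_k,\mathbf w_k'\in[-1,1]^d$, and let $U_k,V_k$ be real continuous functions on $[-d,d]$ with $|U_k|\le H$ and $V_k\ge0$. Then

$$\frac{\sum_{k=1}^NU_k(\mathbf w_k^T\mathbf x)}{1+\sum_{k=1}^NV_k(\mathbf w_k'^{\,T}\mathbf x)} \tag{10}$$

is a uniform limit on $I^d$ of elements of $\mathcal Q_n(\sigma)$ with $\|\mathbf a_k\|_\infty\le\delta$ and $|c_k|\le NH$. Their slopes and coefficients depend only on $n,N,H,\delta$ and the vectors $\mathbf w_k,\mathbf w_k'$.

**Proof of Theorem 1.** By homogeneity we may assume $C_0L=1$. Put

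$$R=\left\lfloor\tfrac12(n/3)^{1/(d-1)}\right\rfloor,\qquad N=(2R)^{d-1}.$$

Then $3N\le n$ and

$$\tfrac16n^{1/(d-1)}-1\le R\le n^{1/(d-1)}. \tag{11}$$

If $R=0$, then $n^{1/(d-1)}\le6$ and $q=0$ suffices. Otherwise set

$$m=\lceil e^{R/(30dp)}\rceil,\qquad \Xi=\{-m,\dots,m\}^d,\qquad M=|\Xi|\le5^de^{R/(30p)}.$$

Take $T$ from (7), so that $|t_{\boldsymbol\xi}|\le1$ and $|T|\le M$. Apply Lemma 1 and define

$$U_k=\operatorname{Re}\sum_{\boldsymbol\xi\in\Xi}t_{\boldsymbol\xi}u_{\boldsymbol\xi,k},\qquad F(\mathbf x)=\sum_{k=1}^NU_k(\mathbf w_k^T\mathbf x),\qquad V(\mathbf x)=\sum_{k=1}^N\sum_{\boldsymbol\xi\in\Xi}v_{\boldsymbol\xi,k}(\mathbf w_k'^{\,T}\mathbf x).$$

Since $T$ is real, (8) gives $|T-F|\le V$ on $I^d$.

Each $\mathbf w_k'$ has first coordinate $1$. Integrating first in $x_1$, over an interval shorter than a period, we get
$$\int_{I^d}v(\mathbf w_k'^{\,T}\mathbf x)^{1/2}d\mathbf x\le2^d\pi[v]$$
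for every nonnegative $v\in\mathcal C$. By (9) and subadditivity of the square root,

$$\int_{I^d}V^{1/2}d\lambda\le2^d\pi\,15^{d-1}M\theta^R. \tag{12}$$

Now take the denominator $G=1+V/M$. Pointwise on $I^d$,

$$\Big|T-\frac FG\Big|=\frac{|T-F+TV/M|}{1+V/M}\le\frac{2V}{1+V/M}\le2\min(V,M).$$

Since $\min(V,M)^p\le M^{p-1/2}V^{1/2}$, inequality (12) yields

$$\|T-F/G\|_p\le CM^{1+1/(2p)}\theta^{R/p}\le CM^{3/2}e^{-R/(10p)}\le Ce^{-R/(20p)}. \tag{13}$$

The quotient $F/G$ has the form (10), with $V_k=M^{-1}\sum_{\boldsymbol\xi}v_{\boldsymbol\xi,k}$ and $H=M2^{(d-1)R}$. Lemma 2 therefore gives $q\in\mathcal Q_n(\sigma)$ with $\|q-F/G\|_p\le e^{-R}$ and $\|\mathbf a_k\|_\infty\le\delta$. Combining this with (7) and (13),

$$\|f-q\|_p\le m^{-r}+Ce^{-R/(20p)}+e^{-R}\le Ce^{-R/(30dp)}.$$

By (11), this proves (2).

For the coefficients, the inequality $2R\,2^R\le3e^R$ gives
$$|c_k|\le NH=(2R\,2^R)^{d-1}M\le Ce^{dR},$$
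which proves (3). Finally, $N$, $H$ and the vectors of Lemma 1 were chosen without reference to $f$ or $\sigma$. The same is therefore true of the slopes and coefficients. □

### C. Proof of Lemmas

Lemma 1 follows by iterating a construction in two variables.

**Lemma 3:** Let $\mathcal F$ be a finite set of pairs $(u,\xi)\in\mathcal C\times\mathbb Z$, and let $R\ge1$ be an integer. There are $\mu_1,\dots,\mu_{2R}\in[-1,1]$ such that, for each $(u,\xi)\in\mathcal F$, one can find $u_1,\dots,u_{2R},v\in\mathcal C$, with $v\ge0$, satisfying

$$\Big|u(t)e^{i\xi y}-\sum_{j=1}^{2R}u_j(t+\mu_jy)\Big|\le v(t),\qquad t\in\mathbb R,\ |y|\le1, \tag{14}$$

and

$$[v]\le2\theta^R[u],\qquad \sum_j[u_j]\le15[u],\qquad \sup|u_j|\le2^R\sup|u|. \tag{15}$$

*Proof:* Pairs with $u\equiv0$ are handled by zero functions, so we discard them. Choose $\eta>0$ such that $\eta^{1/2}\le\theta^R[u]$ for every remaining pair.

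We select positive integers $B_1,\dots,B_R$ successively, the same for all pairs. For a pair with $\xi\ne0$, write

$$g_0=u,\qquad g_j(t)=g_{j-1}(t)\,(1+\cos\xi B_jt).$$

Given $B_1,\dots,B_{j-1}$, take $B_j$ so large that every such pair satisfies

$$[g_j]\le\theta[g_{j-1}],\qquad \omega(g_{j-1},1/B_j)\le\eta/R. \tag{16}$$

This is possible by (6), uniform continuity and the finiteness of $\mathcal F$. When choosing $B_1$, we also require $\omega(u,1/B_1)\le\eta$ for the pairs with $\xi=0$. The $2R$ numbers $\mu$ are $\pm1/B_j$, $1\le j\le R$.

If $\xi=0$, assign the function $u$ to $\mu=1/B_1$ and zero to the other values of $\mu$, and take $v=\eta$. Then (14) and (15) hold.

If $\xi\ne0$, we use the identities

$$u(t)=g_R(t)-\sum_{j=1}^Rg_{j-1}(t)\cos\xi B_jt,\qquad e^{i\xi y}\cos\xi B_jt=\frac12\sum_\pm e^{\pm i\xi B_j(t\pm y/B_j)}.$$

The linear forms $t\pm y/B_j$ do not depend on $\xi$, which is why one set of directions serves all frequencies. Assign to $\mu=\pm1/B_j$ the function

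$$u_{j,\pm}(s)=-\tfrac12\,g_{j-1}(s)\,e^{\pm i\xi B_js}.$$

The two identities give

$$\begin{aligned}
u(t)e^{i\xi y}-\sum_{j,\pm}u_{j,\pm}(t\pm y/B_j)
={}&g_R(t)e^{i\xi y}\\
&+\frac12\sum_{j,\pm}\big\{g_{j-1}(t\pm y/B_j)-g_{j-1}(t)\big\}e^{\pm i\xi B_j(t\pm y/B_j)}.
\end{aligned}$$

By (16), the right side has modulus at most $v(t):=|g_R(t)|+\eta$. This proves (14). Also by (16),

$$[v]\le\theta^R[u]+\eta^{1/2}\le2\theta^R[u],\qquad \sum_{j,\pm}[u_{j,\pm}]=\sqrt2\sum_{j=1}^R[g_{j-1}]\le\frac{\sqrt2}{1-\theta}[u]\le15[u].$$

The last bound in (15) follows from $|g_j|\le2^j|u|$. □

**Proof of Lemma 1.** We use induction on $d$, starting from $d=1$. In that case $N=1$, and we take $w_1=w_1'=1$, $u_{\xi,1}(t)=e^{i\xi t}$ and $v_{\xi,1}=0$.

Assume the lemma in dimension $d$, and let $\Xi\subset\mathbb Z^{d+1}$ be finite. Write its elements as $(\boldsymbol\xi,\xi_{d+1})$ and the variable as $(\mathbf x,y)$. Apply the induction hypothesis to the projection of $\Xi$ onto $\mathbb Z^d$, and multiply the expression inside the modulus in (8) by $e^{i\xi_{d+1}y}$. The right side of (8) is unchanged.

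Next apply Lemma 3 to the finite family of all pairs $(u_{\boldsymbol\xi,k},\xi_{d+1})$, and substitute $t=\mathbf w_k^T\mathbf x$ in (14). Each term $u_{\boldsymbol\xi,k}(\mathbf w_k^T\mathbf x)e^{i\xi_{d+1}y}$ is replaced by $2R$ ridge functions with directions $(\mathbf w_k,\mu_j)$. Each replacement adds one nonnegative error term with direction $(\mathbf w_k,0)$. The old error terms have directions $(\mathbf w_k',0)$.

We now have $2RN=(2R)^d$ approximating terms and $2N\le(2R)^d$ error terms. Pad the latter with zero functions. By (9) and (15), for each frequency the sum of $[\cdot]$ over the error terms is at most

$$15^{d-1}\theta^R+2\theta^R15^{d-1}\le15^d\theta^R.$$

The corresponding sum over the approximating terms is at most $15^d$, and each of these terms is bounded by $2^{dR}$. This completes the induction. □

**Proof of Lemma 2.** Form $n$ units, each with a nonnegative continuous profile $\phi_l$, a direction $\mathbf z_l$ and a coefficient $c_l$. For each $k\le N$ take the following three.

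| Profile | Direction | Coefficient |
|---|---|---|
| $(1+U_k/H)/(2N)$ | $\mathbf w_k$ | $NH$ |
| $(1-U_k/H)/(2N)$ | $\mathbf w_k$ | $-NH$ |
| $V_k$ | $\mathbf w_k'$ | $0$ |

Give the remaining $n-3N$ units zero profile, direction and coefficient. Then $\sum_lc_l\phi_l(\mathbf z_l^T\mathbf x)$ is the numerator of (10), and $\sum_l\phi_l(\mathbf z_l^T\mathbf x)\ge1$ is its denominator.

Put $\tau_l=3l\delta d$. The intervals $[\tau_l-\delta d,\tau_l+\delta d]$ are disjoint. Hence there is a continuous $u\ge0$, on a compact interval containing them all, with $u(\tau_l+\delta t)=\phi_l(t)$ for $|t|\le d$. Assumption 1, applied to $u+\varepsilon$, gives $\gamma>0$ and $b$ such that

$$|\gamma\,\sigma(\delta\mathbf z_l^T\mathbf x+\tau_l+b)-\phi_l(\mathbf z_l^T\mathbf x)|<2\varepsilon,\qquad \mathbf x\in I^d,\ 1\le l\le n.$$

Take $\mathbf a_l=\delta\mathbf z_l$ and $b_l=\tau_l+b$. The common factor $\gamma$ cancels in (1), so the resulting functions converge uniformly to (10) as $\varepsilon\to0$. □

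### D. Proof of Propositions 1 and 2

**Proof of Proposition 1.**

*Part 1.* Consider the pairs $(P,\ell)$, where $\ell$ is a positive integer and $P$ is a polynomial with rational coefficients that is positive on $[-\ell,\ell]$. List them as $(P_j,\ell_j)_{j\ge1}$, with each pair occurring infinitely often. Choose smooth functions $\psi_j\ge0$, supported in $[-\ell_j-1,\ell_j+1]$ and equal to $P_j$ on $[-\ell_j,\ell_j]$. Choose $\beta_j>0$ so that the derivatives of $\beta_j\psi_j$ of orders $0,\dots,s$ are bounded by $\varepsilon$.

Now choose $\tau_j$ successively so that $[\tau_j-\ell_j-1,\tau_j+\ell_j+1]$ lies to the left of $-A$ and of all the preceding intervals, and so that $e^{\tau_j+\ell_j}\le\beta_j/j$. Put

$$\sigma(t)=e^t+\sum_j\beta_j\psi_j(t-\tau_j).$$

The supports are disjoint and locally finite, so $\sigma$ is smooth, admissible and as close to $e^t$ as stated. On $[-\ell_j,\ell_j]$ we have $|\beta_j^{-1}\sigma(t+\tau_j)-P_j(t)|\le1/j$. Assumption 1 follows from the Weierstrass theorem.

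*Part 2.* For a rational polynomial $P$ and positive integers $\ell,j$, consider the set of $h\in X$ such that $\max_{|t|\le\ell}|h(t+b)-P(t)|<1/j$ for some $b$. This set is open. It is dense, because any $h$ can be altered outside a prescribed compact interval so as to equal $P(t-b)$ on $[b-\ell,b+\ell]$ for some large $b$. Since $X$ is completely metrizable, the intersection of these countably many sets is a dense $G_\delta$. For $h$ in the intersection, $e^h$ satisfies Assumption 1 with $\gamma=1$.

*Part 3.* We use Voronin's universality theorem in the following form [15, Ch. 1]. Let $S$ be a compact subset of the strip $1/2<\operatorname{Re}z<1$ with connected complement. Let $g$ be continuous and nonvanishing on $S$, and analytic in its interior. Then $g$ is a uniform limit on $S$ of functions $\zeta(z+ib)$ with $b$ real.

Apply this to the segment $S=3/4+iK$, which has empty interior, and to $g(3/4+it)=\log u(t)+i$. Taking real parts and exponentiating gives Assumption 1. □

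**Proof of Proposition 2.** For $n<3$ take $q=0$. Otherwise let $N=\lfloor n/3\rfloor$, and extend $f$ to a ball containing $I^d$ with Sobolev norm at most $CL$. By [2, Theorem 1.2], in the case of univariate ridges and the uniform norm, some sum of $N$ polynomial ridge functions is within $CLN^{-r/(d-1)}$ of this extension on the ball. Rescale its directions to lie in $[-1,1]^d$ and apply Lemma 2 with $V_k=0$. □

## II. Proof of the Lower Bounds

### A. Proof of Theorem 2

It is classical that iterated differences annihilate sums of ridge functions (see [12]). We choose the steps so that the target changes sign at each one. This forces a sign error in the numerator, which a positive denominator cannot repair.

*The target.* Put $J=n+1$ and $\Lambda=8\pi J^3$, and write $\mathbf z=(x_1,x_2)$. For $1\le j\le J$ let

$$\mathbf z_j=\Big(-1+\frac{2j-1}J,\ 0\Big),\qquad \boldsymbol\omega_j=\Big(\cos\frac{\pi j}J,\ \sin\frac{\pi j}J\Big).$$

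Fix a smooth function $\chi$ supported in the open unit disc and equal to $1$ on $\{|\mathbf z|\le1/2\}$. Define

$$f(\mathbf x)=\beta\sum_{j=1}^J\chi\big(J(\mathbf z-\mathbf z_j)\big)\cos(\Lambda\boldsymbol\omega_j^T\mathbf z),\qquad \beta=c_0L\Lambda^{-r}.$$

The summands have disjoint supports and $\Lambda\ge J$. Hence, for small $c_0=c_0(r,d)$, we have $f\in W_p^r(L)$ for all $p$.

*The steps.* Let $q=F/G\in\mathcal H_n(\sigma)$, where $F(\mathbf x)=\sum_k\ell_k(\mathbf x)\sigma(\mathbf a_k^T\mathbf x+b_k)$ and the $\ell_k$ are affine. Choose unit vectors $\mathbf e_k$ in the $(x_1,x_2)$-plane with $\mathbf a_k^T\mathbf e_k=0$.

The lines $\mathbb R\boldsymbol\omega_j$ make angles of at least $\pi/J$ with one another. So for each $k$, at most one $j$ satisfies $|\boldsymbol\omega_j^T\mathbf e_k|<\sin(\pi/(2J))$. As $J>n$, we can fix $j$ such that

$$|\boldsymbol\omega_j^T\mathbf e_k|\ge\sin\frac\pi{2J}\ge\frac1J\qquad\text{for all }k.$$

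Put
$$\mathbf h_k=\frac{\pi\,\mathbf e_k}{\Lambda\,\boldsymbol\omega_j^T\mathbf e_k}.$$
For $\mathbf s\in\{0,1,2\}^n$, write $|\mathbf s|=\sum_ks_k$ and

$$\mathbf h_{\mathbf s}=\sum_ks_k\mathbf h_k,\qquad \rho_{\mathbf s}=4^{-n}\prod_k\binom2{s_k}.$$

Then $|\mathbf h_{\mathbf s}|\le2n\pi J/\Lambda\le1/(4J)$, and the positive weights $\rho_{\mathbf s}$ sum to one. The $k$th term of $F$ is affine along $\mathbf h_k$, so its second difference with that step vanishes. Difference operators commute, and therefore

$$\sum_{\mathbf s}(-1)^{|\mathbf s|}\rho_{\mathbf s}F(\mathbf x+\mathbf h_{\mathbf s})=0. \tag{17}$$

*The sign error.* Let $S$ be the square centred at $\mathbf z_j$ with side $1/(4J)$ and one side parallel to $\boldsymbol\omega_j$. Put

$$A=\{\mathbf x\in I^d:\ \mathbf z\in S,\ |\cos(\Lambda\boldsymbol\omega_j^T\mathbf z)|\ge1/2\}.$$

The side of $S$ equals $2J^2$ periods of $|\cos\Lambda t|$, so
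$$\lambda(A)=2^{d-2}\cdot\tfrac23\cdot(4J)^{-2}\ge\frac1{24J^2}.$$

For $\mathbf x\in A$, each point $\mathbf x+\mathbf h_{\mathbf s}$ lies in $I^d$, and its planar part is within $1/(2J)$ of $\mathbf z_j$. Each step $\mathbf h_k$ advances the phase by $\pi$. Hence

$$f(\mathbf x+\mathbf h_{\mathbf s})=(-1)^{|\mathbf s|}f(\mathbf x),\qquad |f(\mathbf x)|\ge\beta/2 .$$

Multiplying (17) by $f(\mathbf x)$ gives

$$\sum_{\mathbf s}\rho_{\mathbf s}\,(Gfq)(\mathbf x+\mathbf h_{\mathbf s})=0,\qquad \mathbf x\in A. \tag{18}$$

Since $G>0$, we have $fq\le0$ at one of these points. That point belongs to $E=\{\mathbf x\in I^d:|f-q|\ge\beta/2\}$. Thus $3^n$ translates of $E$ cover $A$, and $\lambda(E)\ge3^{-n}/(24J^2)$. Now (4) follows from $\|f-q\|_p\ge\frac\beta2\lambda(E)^{1/p}$.

For (5), rewrite (18) as

$$\sum_{\mathbf s}\rho_{\mathbf s}(Gf^2)(\mathbf x+\mathbf h_{\mathbf s})=\sum_{\mathbf s}\rho_{\mathbf s}\big(Gf(f-q)\big)(\mathbf x+\mathbf h_{\mathbf s}).$$

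As $|f|$ has the same value at all these points,

$$\frac\beta2\cdot\frac{\min G}{\max G}\le\sum_{\mathbf s}\rho_{\mathbf s}\,|f-q|(\mathbf x+\mathbf h_{\mathbf s}),\qquad \mathbf x\in A.$$

The integral of the right side over $A$ is at most $\|f-q\|_1$, which proves (5). □

### B. Proof of Proposition 3

Let $m=\lceil(C_1n\log(n+1))^{1/d}\rceil$, with $C_1=C_1(d)$ large, and let $M=m^d$. Fix a smooth $\chi$ supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For signs $\epsilon_{\mathbf j}=\pm1$, $\mathbf j\in\{0,\dots,m-1\}^d$, the function

$$f_\epsilon(\mathbf x)=c_0Lm^{-r}\sum_{\mathbf j}\epsilon_{\mathbf j}\,\chi(m\mathbf x-\mathbf j)$$

belongs to $W_p^r(L)$ if $c_0=c_0(r,d)$ is small.

For $\sigma(t)=e^t$ and any fixed $\mathbf y$, the numerator of (1) at $(\mathbf y+\mathbf j)/m$ equals $\sum_kc_k'\prod_{l=1}^dz_{kl}^{j_l}$, where $c_k'=c_ke^{b_k+\mathbf a_k^T\mathbf y/m}$ and $z_{kl}=e^{a_{kl}/m}$. These are $M$ fixed polynomials of degree at most $dm$ in $\nu=n(d+1)$ variables. By Warren's bound in the form given in [3], $M\ge\nu$ polynomials of degree at most $D$ in $\nu$ variables take at most $(8eDM/\nu)^\nu$ sign vectors in $\{-1,0,1\}^M$. For large $C_1$, this number is less than $e^{M/8}$ in our case.

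By Hoeffding's inequality, a uniformly random $\epsilon$ agrees with a given sign vector in more than $3M/4$ places with probability at most $e^{-M/8}$. Hence some $\epsilon$ differs from every attainable sign vector in at least $M/4$ places. For this $\epsilon$, every $q\in\mathcal Q_n(\sigma)$ and every $\mathbf y\in[1/4,3/4]^d$,

$$\sum_{\mathbf j}|f_\epsilon-q|\big((\mathbf y+\mathbf j)/m\big)\ge\tfrac14Mc_0Lm^{-r}.$$

Integration in $\mathbf y$ gives $\|f_\epsilon-q\|_1\ge cLm^{-r}$, and Hölder's inequality completes the proof. □
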